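# A Universal Stubbornness Schedule for Intermittent $k$-Partite Consensus on Connected Signed Networks That Are Not Balanced, Antibalanced or Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that communicate over an undirected signed graph, cooperate within $k$ clusters and compete across them. The only design parameters are the weights that the agents give to their own opinions. We prove that one open-loop schedule of these self-weights, chosen without knowledge of the edges or their weights, works for every connected network compatible with the partition that is not balanced, antibalanced or a cycle. No homogeneity is required. Disagreement within each cluster tends to zero. Outside a set of times of arbitrarily small measure, the opinions converge to a generically nonzero multiple of any prescribed profile, and for profiles without zero entries this exceptional set is unavoidable. The self-weights may be negative and are not required to be bounded. The proof rests on a uniform ensemble controllability theorem for networks of unknown topology, with prescribed signs and with weights between two thresholds. For that theorem the class of graphs is the largest possible.

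## I. Introduction

In social and biological networks, one often knows who is allied with whom, but not who actually interacts or how strongly. Most designs for cluster consensus depend on the missing information.

The case of two factions is an exception. Altafini [2] showed that on a structurally balanced graph a signed Laplacian protocol produces two opposite opinions, whatever the weights. For more groups, the standard results impose exact row-sum identities on the blocks of the adjacency matrix [3], [4].

De Pasquale and Valcher [1] considered $k\ge3$ mutually antagonistic clusters, in the sense of Davis [5]. They asked whether agreement within the clusters can be obtained by tuning only the agents' *stubbornness*, that is, their self-weights. They found suitable constant values under a homogeneity assumption and a "close friendship" assumption. Their design uses global knowledge of the network. They left two problems open: to remove homogeneity, and to achieve $k$-partite consensus robustly when only thresholds on the weights are known. Further constant designs appear in [6], [7], and vibrational inputs have been used to stabilize cluster synchronization of oscillators [8]. These designs also use the weights of the given network.

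The aim of this paper is to solve both problems with time-varying stubbornness. Call a signed graph *flexible* if it is connected and is not balanced, antibalanced or a cycle. We prove the following results.

- Fix the signs allowed for the edges and two thresholds for their magnitudes. One schedule approximates any prescribed rank-one map, in arbitrarily short time, uniformly over all flexible networks that meet these specifications (Theorem 6). The map may depend continuously on the unknown network. No other graph can be added to the class (Lemma 1).
- On an infinite horizon the thresholds are unnecessary. One schedule produces exact asymptotic $k$-partite consensus, with a prescribed profile, on every flexible network compatible with the partition (Theorem 7).

In the second result, disagreement within clusters tends to zero along all times, but the common amplitude dips during a set of times of arbitrarily small measure. Proposition 8 shows that an exceptional set is necessary when the profile has no zero entry. Our schedules need a common clock, distinguish agents in the same cluster, and may take large values of either sign. We do not estimate their size.

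The closest work in method is on ensemble control [9]–[11], where Lie brackets generate polynomials in the unknown parameters and the Stone–Weierstrass theorem completes the argument. Brackets require flows that can be run in both directions. Here the unknown parameters occur only in a symmetric drift, whose sign cannot be chosen and whose flow is not recurrent. For a single known system with drift on $SL(N)$ or $GL^+(N)$, the graph conditions of [12] give accessibility, and Sachkov [13] described the obstructions caused by invariant orthants.

We replace brackets by moves of markers on the graph, in the spirit of Wilson's graph puzzles [14]. We also use two known devices: the extraction of one matrix entry by diagonal conjugation [15], and approximation on the negative axis by polynomials with nonnegative coefficients [16]. Our excluded graphs parallel the exclusion of bipartite graphs and cycles in the antivoter model [17].

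Section II states the problem and Section III contains preliminary results. Sections IV and V prove the two theorems. Section VI concludes, and two technical lemmas are in the Appendix.

**Notation.** We write $[1,N]=\{1,\dots,N\}$. The vectors $e_i$ form the standard basis, $E_{ij}=e_ie_j^\top$, $\mathbf 1=\sum_ie_i$, and $\mathbb R^W=\operatorname{span}\{e_i:i\in W\}$. Norms are Euclidean or spectral. The space $C(K)$ of continuous real functions on a compact set $K$ carries the uniform norm. A matrix is *Metzler* if its off-diagonal entries are nonnegative. A linear system with a Metzler, possibly time-varying, matrix has a nonnegative transition matrix.

A *network* is a real symmetric matrix $A=[a_{ij}]$ of size $N\geq2$ with zero diagonal. Its graph has an edge $e=ij$ of weight $a_e=a_{ij}$ whenever $a_{ij}\ne0$. The weight of a walk is the product of its edge weights. The network is *balanced* if no cycle has negative weight. Equivalently, $\Sigma A\Sigma$ is nonnegative for some diagonal $\Sigma$ with entries $\pm1$ [2]. It is *antibalanced* if $-A$ is balanced.

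## II. $k$-partite consensus: Problem statement

We consider the protocol of [1] with time-varying stubbornness,
$$\dot x(t)=-(D(t)-A)x(t),\qquad D(t)=\operatorname{diag}\{d_1(t),\dots,d_N(t)\}.\tag{1}$$
A *schedule* is a real, piecewise constant $D(\cdot)$ with finitely many switches on each bounded interval. The transition matrix of (1) from $0$ to $t$ is $\Phi_A(t)$.

**Assumption 1 on the communication structure** [Prescribed signs]. Numbers $\sigma_{ij}=\sigma_{ji}\in\{-1,1\}$ are given, and $\sigma_{ij}a_{ij}\ge0$ for all $i\ne j$.

For clusters $\mathcal V_1,\dots,\mathcal V_k$, we take $\sigma_{ij}=1$ inside clusters and $\sigma_{ij}=-1$ between them. The proofs apply to every $\sigma$. The assumption does not specify which edges are present.

**Assumption 2 on the communication structure** [Flexibility]. The graph of $A$ is connected and is not balanced, antibalanced or a cycle.

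For example, a connected clustered graph is flexible if it contains a triangle meeting three clusters and a triangle with a cooperative edge. This covers every complete clustered graph with $3\le k<N$.

Let $\mathcal K$ be the set of networks satisfying both assumptions. We assume that it is nonempty. For $m\ge1$, put
$$\mathcal K_m=\{A\in\mathcal K:\ 1/m\le|a_{ij}|\le m\text{ whenever }a_{ij}\ne0\}.$$
These compact sets increase with $m$, and their union is $\mathcal K$.

Let $z\neq0$ be constant on each cluster. We say that (1) reaches *intermittent $k$-partite consensus with profile $z$* if
$$\lim_{t\to\infty}\big[x(t)-\theta(t)\,(w_A^\top x(0))\,z\big]=0\qquad\text{for every }x(0),\tag{2}$$
where $w_A\ne0$ and $\theta:[0,\infty)\to(0,1]$ is continuous and equals $1$ outside a set of finite measure.

Condition (2) implies that $x_i(t)-x_j(t)\to0$ whenever $i$ and $j$ are in the same cluster. Outside the exceptional set, $x(t)$ converges to a multiple of $z$, which is nonzero for almost every $x(0)$. If $\theta\equiv1$, we obtain $k$-partite consensus as defined in [1].

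Our problem is to find one schedule that achieves (2) for all $A\in\mathcal K$.

## III. $k$-partite consensus: Preliminary results

We first explain Assumption 2. The obstructions below are known in the theory of monotone and 2-positive systems [13], [18].

**Lemma 1.** *If $A$ is not flexible, there are an initial state $x(0)\ne0$ and a nonempty open set that the solution of (1) cannot enter under any schedule.*

*Proof.* The disconnected case is clear. Replacing $A$ by $\Sigma A\Sigma$ only changes the signs of some coordinates.

If $A$ is balanced, we may assume $A\ge0$. Then $\Phi_A(t)e_1\ge0$.

If $A$ is antibalanced, we may assume $A\le0$. The matrix $\Phi_A^{-\top}$ is the transition matrix of $\dot y=(D-A)y$, so $\Phi_A^{-1}\ge0$. Hence the solution starting at $-e_1$ never enters the positive orthant.

In the remaining case the graph is a negative cycle, and we may assume $a_{i,i+1}>0>a_{1N}$. Let $x$ be the first column of $\Phi_A$ and $y$ any other column. The minors $r_{ij}=x_iy_j-x_jy_i$ satisfy
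$$\dot r_{ij}=-(d_i+d_j)r_{ij}+\sum_la_{il}r_{lj}+\sum_la_{jl}r_{il}.$$
In the variables $r_{ij}$, $i<j$, this system is Metzler, since the nonzero terms with reversed indices are exactly those containing $a_{1N}$. Thus $r_{ij}\geq0$ for $i<j$.

Suppose that $x_1>0$, $x_2<0$ and $x_3>0$. The identity $x_1r_{23}-x_2r_{13}+x_3r_{12}=0$ forces these three minors to vanish for every $y$. The first three rows of $\Phi_A$ then have rank one, which is impossible. ∎

Until the end of Section IV, we fix $m$ and write $K=\mathcal K_m$. The networks in $K$ with a given graph $G$ form a *box* $K_G$, that is, a product of compact intervals. The set $K$ is a finite disjoint union of boxes. On each box, each $a_{ij}$ is either identically zero or nowhere zero. All scalars, vectors and matrices below may be continuous functions of $A\in K$, and all limits are uniform.

For constants $t>0$, define
$$T_i(t)=I+(t-1)E_{ii},\qquad S_{ij}(t)=I+t\,a_{ij}E_{ij}\quad(i\ne j).$$
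A *word* is a finite product of these matrices. Let $\mathcal S$ be the closure of the set of words. It is closed under products and transposition.

**Lemma 2.** *For every $F\in\mathcal S$ and $\varepsilon>0$, there is a schedule of duration $T<\varepsilon$ such that $\|\Phi_A(T)-F(A)\|<\varepsilon$ for all $A\in K$.*

*Proof.* The functions $F$ with this property form a closed semigroup. It contains all constant positive diagonal matrices, because the choice $D=\Lambda/\tau$ for a time $\tau$ gives $e^{\tau A-\Lambda}\to e^{-\Lambda}$ as $\tau\to0$.

Let $H=T_i(M)T_j(1/M)$. The $(i,j)$ entry of $HAH^{-1}$ is $M^2a_{ij}$, and the other entries are $O(M)$. Hence
$$He^{tA/M^2}H^{-1}\to S_{ij}(t)\qquad(M\to\infty).$$
The middle factor takes time $t/M^2$, so the semigroup also contains $S_{ij}(t)$. ∎

The next lemma controls the amplitude of one opinion as a function of the whole network.

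**Lemma 3.** *For every strictly positive $f\in C(K)$, we have $fE_{11}\in\mathcal S$.*

*Proof.* For each vertex $q$, put
$$U_q=\{f:fE_{qq}\in\mathcal S\},\qquad \Lambda_q=\{h:e^{\tau h}\in U_q\text{ for all }\tau\in\mathbb R\}.$$
The set $U_q$ is a closed multiplicative semigroup, and $\Lambda_q$ is a closed linear subspace of $C(K)$.

The limit $T_i(0)\in\mathcal S$ erases $x_i$. If $x_i=0$, then $T_j(0)S_{ij}(1)$ *slides* the value at $j$ to $i$ and multiplies it by $a_{ij}$. This description remains valid where $a_{ij}=0$. The constructions in Steps 1 and 2 begin and end by erasing every coordinate except $x_q$.

Fix a box $K_G$. By Lemma 10, $G$ has a negative cycle $\mathcal C$ and a vertex $q\notin\mathcal C$ such that $G-q$ is connected. Let $c\in C(K)$ be the weight of $\mathcal C$. By Assumption 1, on each box $c$ is either zero or strictly negative. Lemma 11 therefore gives the following fact.

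> (∗) On the compact set $\{c\neq0\}$, every continuous function of $c$ is a limit of functions $P(c)$, where $P$ is a polynomial with nonnegative coefficients.

An *excursion* is a closed walk in $G$ that starts at $q$, does not visit $q$ in between, and traverses every edge of $\mathcal C$. Let $\mathcal E\subset C(K)$ be the set of weights of excursions.

*Step 1: one excursion at a time.* Let $h\in\mathcal E$ and $t>0$. Use $S_{vq}(t)$ to copy $x_q$ to the first vertex $v$ of the excursion. Slide the copy along the walk, and add it to $x_q$ across the last edge. This shows that $1+th\in U_q$.

If $h\in\mathcal E$, then $hc^j\in\mathcal E$ for all $j\geq0$, and $h$ vanishes wherever $c$ does. By (∗), the closed convex cone generated by $\mathcal E$ contains $-h$. Consequently, for every $f\in\operatorname{span}\mathcal E$, the function $e^f$ is a limit of products
$$\psi=\prod_s(1+t_sh_s),\qquad t_s>0,\quad h_s\in\mathcal E.\tag{3}$$
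In particular, $e^f\in U_q$.

*Step 2: storing a second value.* Take a shortest path from $q$ to $\mathcal C$. Let $b$ be its weight and $u$ its endpoint, and put $h_0=b^2c$. Denote the initial value of $x_q$ by $\xi$.

We can add $tb\xi$ to $x_u$ by sending a copy along this path. We can multiply $x_u$ by $c$ by sliding it around $\mathcal C$. By Horner's rule, we can therefore store $bcP(c)\xi$ at $u$, for any $P$ with nonnegative coefficients.

Now perform the excursions of a fixed product (3). Whenever the travelling copy is about to enter the vertex holding the stored value, first slide the stored value to a neighbour on $\mathcal C$ not occupied by the copy. One of the two neighbours always qualifies. At the end, slide the stored value back to $u$ along $\mathcal C$.

The stored value has followed a closed walk on $\mathcal C$, so the numbers of times it has crossed the edges of $\mathcal C$ all have the same parity. Let it make one more turn, crossing each edge a suitable odd number of times. Every edge has then been crossed the same number $j$ of times, and $j$ does not depend on $P$.

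Finally, send the stored value back along the path and add it to $x_q$. We obtain
$$\psi+h_0c^jP(c)\in U_q.$$
For any $\tau\in\mathbb R$, we may let $P(c)\to\tau c^{-j}$ on $\{c\ne0\}$, by (∗). Hence $\psi+\tau h_0\in U_q$. Letting $\psi\to e^{-f}$ and multiplying by $e^f$ gives $1+\tau h_0e^f\in U_q$. Since $(1+\tau h/n)^n\to e^{\tau h}$, we conclude that
$$h_0e^f\in\Lambda_q\qquad\text{for all }f\in\operatorname{span}\mathcal E.\tag{4}$$

*Step 3: density.* For $h_1,\dots,h_n\in\mathcal E$, (4) shows that $h_0\prod_{s=1}^n[(e^{\tau h_s}-1)/\tau]\in\Lambda_q$. Letting $\tau\to0$ gives $h_0\mathcal B\subset\Lambda_q$, where $\mathcal B$ is the unital algebra generated by $\mathcal E$.

If $e$ is an edge of $G-q$, then $\mathcal E$ contains a pair $h$, $ha_e^2$. If $e$ is incident to $q$, then $\mathcal E$ contains $a_e^2$ times a monomial in the weights of $G-q$. As the signs are prescribed, $\mathcal B$ separates the points of $K_G$. Moreover, $h_0\mathcal B$ contains a monomial $\chi$ whose variables are exactly the weights of $G$.

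Apply the Stone–Weierstrass theorem to $\mathcal B$ on $K_G$. It shows that every function in $C(K_G)$ can be approximated by elements of $\chi\mathcal B\subset\Lambda_q$. These elements vanish on every box whose graph does not contain $G$.

Treat the graphs in order of increasing number of edges. A correction on one box then leaves all earlier boxes unchanged. Thus $\Lambda_1+\dots+\Lambda_N$ is dense in $C(K)$.

*Step 4: passing between vertices.* Let the list $(i_s,j_s)$ run $N$ times through all ordered pairs of distinct vertices, and put
$$g=\prod_sS_{i_sj_s}(\tau^{2^s}).$$
Different subsets of the list give different powers of $\tau$. Each entry of $g$ is therefore a polynomial in $\tau$ whose coefficients are zero or monomials in the weights. By connectedness, it has a nonzero coefficient on each box. The lowest such term dominates for small $\tau>0$, so we may fix $\tau$ such that every entry $g_{ij}$ is nowhere zero.

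We have $g_{ij}E_{ij}=E_{ii}gE_{jj}\in\mathcal S$. Put $\phi=g_{1N}g_{N,N-1}\cdots g_{21}$. Visiting the vertices in order gives
$$\phi\, e^{f_1+\dots+f_N}\in U_1\qquad(f_q\in\Lambda_q).$$
By Step 3, $\phi e^f\in U_1$ for every $f\in C(K)$. Every strictly positive function is the square of one of these. ∎

## IV. $k$-partite consensus: Finite-time approximation under weight thresholds

Lemma 3 uses the other coordinates as working space. To prescribe all $N$ opinions, we need a construction that still works when no coordinate can be erased. We first describe its combinatorial part.

Fix a box $K_G$. A *configuration* consists of an ordered pair $(p,q)$ of distinct *marked* vertices and a set $W$ of unmarked vertices, called *free*. The remaining vertices are *empty*.

A *move* exchanges the roles of the two ends of an edge $e$ of $G$, provided that they are not both marked. Exchanges of equal roles do nothing and are ignored. Each move has a *factor* in $C(K_G)$. The exchange of a free and an empty vertex has factor $1$, and the other factors are as follows.

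| Marker that moves | To an empty vertex | To a free vertex |
|---|---|---|
| $p$ | $a_e$ | $-1/a_e$ |
| $q$ | $1/a_e$ | $-a_e$ |

The factor of a sequence of moves is the product of their factors.

**Lemma 4.** *Any two configurations with the same number of free vertices are joined by a sequence of moves. The factors of the closed sequences at a configuration form a countable group $\Gamma$. The nonnegative linear combinations of its elements are dense in $C(K_G)$.*

*Proof.* The *mirror* of a configuration is obtained by interchanging $p$ and $q$. The transpositions along the edges of a connected graph generate all permutations. If we omit the forbidden exchanges of $p$ with $q$, we can therefore still reach any desired configuration or its mirror.

By Lemma 10, some vertex $v$ has three neighbours $u_1,u_2,u_3$. Place the markers at $u_1,u_2$ and exchange roles along
$$vu_1,\ vu_3,\ vu_2,\ vu_1,\ vu_3,\ vu_2,\ vu_3.$$
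These moves are allowed, and they produce the mirror configuration. Since every move can be undone, the first claim follows.

Mirroring a sequence inverts its factor. Let $\gamma$ be a closed sequence at a configuration, and let $\pi$ lead from that configuration to its mirror. Perform $\pi$, then the mirror of $\gamma$, then the mirror of $\pi$. This closed sequence has the reciprocal factor of $\gamma$. Hence $\Gamma$ is a group, and it is clearly countable.

Suppose that a closed sequence at another configuration has factor $\mu$, and that a round trip to that configuration has factor $\nu$. Then $\nu$ and $\nu\mu$ belong to $\Gamma$, so $\mu\in\Gamma$. We may thus look for elements of $\Gamma$ at any configuration with the same $|W|$.

Moving $p$ across $e$ and back has factor $a_e^{2}$ or $a_e^{-2}$. Therefore $\Gamma$ separates the points of $K_G$. By Lemma 11, it remains to find a negative element. Lemma 10 provides cycles that miss a vertex, and we place $q$ off the cycle being used.

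- If there is no free vertex, move $p$ around a negative cycle.
- If there is no empty vertex, move $p$ around a cycle that is negative for $-A$. The factor is $\prod_e(-1/a_e)<0$.
- Otherwise, place $p$, a free vertex and an empty vertex on the cycle. The unmarked vertices of the cycle form a path, so their roles can be rearranged with factor $1$. Move $p$ across an edge $e$ to an empty vertex. Rearrange so that the vertex it left is free, move it back, and restore the original arrangement. The factor is $a_e(-1/a_e)=-1$. ∎

We now connect these moves with the dynamics. Let $X$ be the set of continuous $x:K\to\mathbb R^N$ such that $\omega xe_1^\top\in\mathcal S$ for some continuous $\omega:K\to\{-1,1\}$. There are finitely many such $\omega$, so $X$ is closed. Also, $\mathcal SX\subset X$.

A *flag* is a pair $L(A)\subset L'(A)$ of subspaces depending continuously on $A\in K$, with $\dim L'=\dim L+1$. The dimensions may differ between boxes. The flag is *available* if $X$ contains every continuous $x$ such that $x(A)\in L'(A)\setminus L(A)$ for all $A$. We use three facts.

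1. The flag $(0,\mathbb Re_1)$ is available, by Lemma 3.
2. The image of an available flag under a word is available, because words are invertible.
3. A uniform limit $(L,L')$ of available flags $(L_n,L_n')$ is available. Indeed, project a given $x\in L'\setminus L$ orthogonally onto $L_n'$. The projections tend to $x$, and by compactness they avoid $L_n$ for large $n$.

**Lemma 5.** *There is an available flag $(y_0^\perp,\mathbb R^N)$ such that $y_0$ is a standard basis vector on each box.*

*Proof.* Start from $(0,\mathbb Re_1)$ and treat the boxes one at a time. On the current box $K_G$, we raise $\dim L$ from $0$ to $N-1$.

On every other box the flag is described by a line $\ell$. It is $(0,\ell)$ if that box has not yet been treated, and $(\ell^\perp,\mathbb R^N)$ if it has. We maintain the condition that, before and after each increase of dimension, $\ell$ is a coordinate axis on each of these boxes.

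Suppose that the flag on $K_G$ is $(\mathbb R^W,\mathbb R^{W\cup\{q\}})$, with $|W|\le N-2$. Choose another vertex $p\notin W$. This is the case $\rho=0$ of the flag
$$L=\mathbb R^W,\qquad L'=\mathbb R^W+\mathbb R(\rho e_p+e_q),\qquad\rho\in C(K_G).\tag{5}$$
We will make $\rho$ arbitrary.

*Step 1: operations on the current box.* For $\delta>0$, consider the words
$$P_{uv}=T_v(\delta)S_{uv}(1),\qquad Q_{uv}=T_v(1/\delta)S_{vu}(1),\qquad R_{uv}=S_{uv}(1/\delta).$$
To *apply* one of them means to take the image of the flag and let $\delta\to0$, before performing the next operation. This step and the next show that the limits exist uniformly. Availability is therefore preserved.

Let $uv$ be an edge of $G$, and write $a=a_{uv}$.

- If $u$ is empty and $v$ is free or marked, apply $P_{uv}$. It sends $e_v$ to $ae_u+\delta e_v$ and fixes the other basis vectors.
- If $u$ is free and $v$ is marked, apply $Q_{uv}$. It sends $(\delta/a)e_u$ to $e_v+(\delta/a)e_u$, so $v$ becomes free. It sends $e_v-e_u/a$, which equals $e_v$ modulo $L$, to $-e_u/a$.

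In both cases the limit has the form (5) for the new configuration, with $\rho$ multiplied by the factor of the move.

After every move, we also apply $R_{uv}$ for all ordered pairs of distinct vertices not adjacent in $G$, in a fixed order. These words equal $I$ on $K_G$.

Finally, when $p$ and $q$ are adjacent, the word $S_{pq}(t)$ replaces $\rho$ by $\rho+ta_{pq}$. We call this an *addition*.

*Step 2: their effect on another box $K_{G'}$.* If this box is untreated, a word $g$ acts on $\ell$ as $g$. If it has been treated, $g$ acts as $g^{-\top}$. The inverse transposes of $P_{uv}$, $Q_{uv}$, $R_{uv}$ and $S_{pq}(t)$ are, respectively, $Q_{uv}$, $P_{uv}$, $R_{vu}$ and $S_{qp}(t)$ with $A$ replaced by $-A$. The following rules therefore cover both cases.

Call $\ell$ *mixed* if $\ell=\mathbb R(\beta e_p+\alpha e_q)$, where $p,q$ are the current markers and $\alpha,\beta$ are continuous and nowhere zero on $K_{G'}$.

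- An addition sends an axis to an axis or to a mixed line. All other operations send axes to axes.
- A move between unmarked vertices fixes a mixed line.
- Suppose that a marker moves from $v$ to $u$. Then $Q_{uv}$ sends a mixed line to $\mathbb Re_v$. The operation $P_{uv}$ sends it to a mixed line for the new markers if $uv$ is an edge of $G'$, and to an axis otherwise.
- The operation $R_{uv}$ sends a mixed line to $\mathbb Re_u$ if $v$ is marked and $uv$ is an edge of $G'$. Otherwise it fixes the line.

Which alternative occurs, and which axis results, does not depend on $\alpha$, $\beta$ or the positive parameters of the additions.

Call a closed sequence of moves a *tour* if $p$ crosses every edge of $G$. A tour sends every mixed line on $K_{G'}$ to an axis. Indeed, if an edge of $G$ is missing from $G'$, this happens at the latest when $p$ crosses it. Otherwise $G'$ has an edge missing from $G$, and it happens at the latest when $p$ arrives at an end of that edge and the words $R_{uv}$ are applied.

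Tours exist by Lemma 4. Since any closed sequence can be appended to a tour, every element of the group $\Gamma$ is the factor of a tour.

*Step 3: making $\rho$ arbitrary.* Move the markers to adjacent vertices. We still have $\rho=0$, and the other boxes still carry axes.

Enumerate $\Gamma$ as $\mu_1,\mu_2,\dots$, and fix $n$. For $s=1,\dots,n$, perform an addition with parameter $t_s>0$, followed by a fixed tour. Choose its factor to be $\mu_s/\mu_{s+1}$ if $s<n$, and $\mu_n$ if $s=n$. On $K_G$ the resulting available flag is (5), with
$$\rho=a_{pq}\sum_{s=1}^nt_s\mu_s.\tag{6}$$

By Step 2, the other boxes carry axes that may depend on $n$ but not on the $t_s$. There are finitely many choices of these axes, so one choice occurs for infinitely many $n$. By Lemma 4, the functions (6) for these values of $n$ are dense in $C(K_G)$. With this one choice on the other boxes, (5) is therefore available for every $\rho\in C(K_G)$.

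Now let $x$ be continuous on $K_G$ and supported in $W\cup\{p,q\}$, with $x_q$ nowhere zero. It lies in $L'\setminus L$ for $\rho=x_p/x_q$. Hence the flag that equals
$$(\mathbb R^{W\cup\{p\}},\ \mathbb R^{W\cup\{p,q\}})$$
on $K_G$, with the same choice on the other boxes, is available. This increases $\dim L$ by one.

When $\dim L=N-1$, the line $L^\perp$ is an axis and we pass to the next box. ∎

We can now prove the ensemble controllability theorem.

**Theorem 6.** *Let $m\ge1$, and let $z,w:\mathcal K_m\to\mathbb R^N\setminus\{0\}$ be continuous. For every $\varepsilon>0$, there is one schedule of duration $T<\varepsilon$ such that*
$$\|\Phi_A(T)-z(A)w(A)^\top\|<\varepsilon\qquad\text{for all }A\in\mathcal K_m.$$

*Proof.* By Lemma 2, it suffices to show that $zw^\top\in\mathcal S$.

Let $\mathcal Z$ be the space of continuous maps $K\to\mathbb R^N\setminus\{0\}$. It is path connected, because $K$ is a finite disjoint union of boxes and $N\ge2$. By subdividing a path, we can join any two elements of $\mathcal Z$ by a chain $y_1,\dots,y_n$ with
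$$y_s^\top y_{s+1}>0\quad\text{on }K.\tag{7}$$

Define $\mathcal S^-$ and $X^-$ in the same way as $\mathcal S$ and $X$, with $-A$ in place of $A$. Negation preserves flexibility and replaces $\sigma$ by $-\sigma$. Lemma 5 therefore applies to both systems and gives $\mathbf 1\in X\cap X^-$.

Let $y\in X^-\cap\mathcal Z$. Since $\mathcal S^-$ is closed under products and transposition, it contains $\omega y\mathbf 1^\top$ for some sign function $\omega$. With $y_0$ as in Lemma 5, we have $\mathbf 1^\top y_0=1$. Thus there are words $g_n$ for $-A$ such that $g_ny_0\to\omega y$.

The matrices $g_n^{-\top}$ are words for $A$, and they map $y_0^\perp$ onto $(g_ny_0)^\perp$. Hence $(y^\perp,\mathbb R^N)$ is available. In other words, $x\in X$ whenever $y^\top x$ is nowhere zero. The same statement holds with $X$ and $X^-$ interchanged. Induction along a chain (7) starting at $\mathbf 1$ now gives $\mathcal Z\subset X\cap X^-$.

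It follows that, for any $x,y\in\mathcal Z$, there is a sign function $\omega$ with $\omega xy^\top\in\mathcal S$. If $y^\top x>0$, we apply this to $x/\sqrt{y^\top x}$ and $y$, and square the resulting matrix. This gives $xy^\top\in\mathcal S$.

Finally, take a chain (7) from $y_1=w$ to $y_n=z$. Then
$$zw^\top=\frac{y_ny_{n-1}^\top}{\|y_{n-1}\|^2}\cdots\frac{y_2y_1^\top}{\|y_1\|^2}\;y_1y_1^\top,$$
and every factor belongs to $\mathcal S$. ∎

Taking $w=x_0/\|x_0\|^2$, we see that one schedule steers any continuous family of nonzero initial states $x_0(A)$ uniformly close to any other. By Lemma 1, this fails as soon as the family contains a network that is not flexible. Particular profiles can still be attainable on such networks, as bipartite consensus shows.

## V. $k$-partite consensus: Problem solution for arbitrary weights

We now remove both the thresholds and the approximation error in the profile.

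**Theorem 7.** *Fix the signs $\sigma$, nonzero vectors $z,w\in\mathbb R^N$, and numbers $m\ge1$ and $\eta>0$. There are one schedule on $[0,\infty)$ and one continuous function $\theta:[0,\infty)\to(0,1]$, equal to $1$ outside a set of measure less than $\eta$, with the following property. For every network $A$ satisfying Assumptions 1 and 2, there is $w_A\ne0$ such that*
$$\lim_{t\to\infty}\|\Phi_A(t)-\theta(t)zw_A^\top\|=0.\tag{8}$$
*Moreover, $\|w_A-w\|<\eta$ for all $A\in\mathcal K_m$.*

*In particular, if $\sigma$ comes from a partition into $k$ clusters and $z$ is constant on each cluster, this schedule achieves intermittent $k$-partite consensus with profile $z$ on every flexible network compatible with the partition.*

*Proof.* Put $\Pi=zz^\top/\|z\|^2$ and $\delta_n=2^{-n}\delta$, where $0<\delta<\min\{\eta,1/2\}$. We first construct an auxiliary schedule in stages.

Stage $0$ has a transition matrix $\Psi_0$ with $\|\Psi_0-zw^\top\|<\delta$ on $\mathcal K_m$. Stage $n\ge1$ consists of a rest of length $1/n$, during which $D=0$, followed by a *burst* of duration less than $\delta_n$. By Theorem 6, the burst can approximate the rank-one function $\Pi e^{-A/n}$ arbitrarily well on $\mathcal K_{m+n}$. We choose it so that the transition matrix of the whole stage satisfies
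$$\|\Psi_n-\Pi\|\le\delta_n\qquad\text{on }\mathcal K_{m+n}.\tag{9}$$
The stages cover $[0,\infty)$, since $\sum1/n=\infty$.

Fix $A\in\mathcal K$, and choose an integer $r\geq0$ with $A\in\mathcal K_{m+r}$. Let $Y_n=\Psi_n\cdots\Psi_{r+1}$ for $n>r$. Expanding the product and using (9), we get
$$\|Y_n-\Pi\|\le\prod_{j\geq1}(1+\delta_j)-1\le e^\delta-1<1.\tag{10}$$
For $n>r+1$, both $\|(I-\Pi)Y_n\|$ and $\|\Pi Y_n-\Pi Y_{n-1}\|$ are at most $e^\delta\delta_n$. Thus $Y_n$ converges to a matrix $Y=\Pi Y$, which is nonzero by (10). Since $\Psi_r\cdots\Psi_0$ is invertible,
$$\Psi_n\cdots\Psi_0\to zw_A^\top\qquad\text{with }w_A\ne0.$$

For $A\in\mathcal K_m$ we can take $r=0$, which gives
$$\|z\|\,\|w_A-w\|\le(e^\delta-1)\|z\|\|w\|+e^\delta\delta.$$
We fix $\delta$ small enough that this implies $\|w_A-w\|<\eta$.

The lengths of the rests tend to zero. Hence, for every $A\in\mathcal K$, the auxiliary transition matrix $\widetilde\Phi_A(t)$ tends to $zw_A^\top$ along the times outside the bursts.

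It remains to control the bursts. Let $B_n\ge1$ bound the transition matrices from the start of stage $n$ to any time within it, uniformly on $\mathcal K_{m+n}$. The bursts with $n\geq1$ have total length less than $\eta$. We can therefore choose a continuous $\theta$ with values in $(0,1]$ such that:

- $\log\theta$ is piecewise affine and $\theta(0)=1$;
- $\theta\le1/(nB_n)$ during the $n$-th burst;
- $\theta=1$ outside a set of measure less than $\eta$.

Replace $D$ by the schedule $D-(\dot\theta/\theta)I$. Its transition matrix is $\Phi_A=\theta\widetilde\Phi_A$. Outside the bursts, (8) follows from the convergence of $\widetilde\Phi_A$. During the $n$-th burst, both terms in (8) are $O(1/n)$ for fixed $A$. ∎

The factor $\theta$ is forced by the problem.

**Proposition 8.** *Let $z$ have no zero entry, and put $D_z=\operatorname{diag}\{[Az]_i/z_i\}$. Suppose that, under some schedule, a solution of (1) converges to a nonzero multiple of $z$. Then*
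$$\lim_{t\to\infty}\int_t^{t+1}D(s)\,ds=D_z.$$
*Consequently, Theorem 7 cannot hold with $\theta\equiv1$ for this $z$. If, in addition, all solutions are bounded, then $D_z-A$ is positive semidefinite.*

*Proof.* Rescale the solution so that $\xi(t)\to z$. For large $t$,
$$d_i=\frac{[A\xi]_i}{\xi_i}-\frac{d}{dt}\log|\xi_i|,$$
and integration gives the limit. If $Az\ne0$, the limits required by $A$ and $2A$ differ. Such an $A\in\mathcal K$ exists, because we may vary a single weight.

For the last claim, let $x$ be any solution and put $v_i=z_ix_i/\xi_i$. Then $\dot v=(B+o(1))v$, where $B=A-D_z$ is symmetric. Suppose that $B$ has an eigenvalue $\lambda>0$. Choose $\mu\in(0,\lambda)$ outside the spectrum of $B$, and let $V=v^\top(B-\mu I)v$. For large $t$,
$$\dot V=2\mu V+2\|(B-\mu I)v\|^2+o(1)\|v\|^2\ge2\mu V.$$
A solution with $V>0$ at a sufficiently late time is therefore unbounded. ∎

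The following example shows that both time variation and exceptional times can be necessary even when the network is known.

**Example 1.** Take $\mathcal V_1=\{1,6,7,8\}$, $\mathcal V_2=\{2,4\}$ and $\mathcal V_3=\{3,5\}$. The negative edges are $12,23,31,14,25,36$, and the positive edges are $17,18,78$. Their magnitudes are arbitrary. The graph is connected, and the triangles $123$ and $178$ show that it is flexible.

Suppose that $D$ is constant and that $D-A$ is positive semidefinite. Then $d_4,d_5,d_6>0$. A kernel vector with cluster values $\alpha_1,\alpha_2,\alpha_3$ satisfies
$$d_4\alpha_2=a_{14}\alpha_1,\qquad d_5\alpha_3=a_{25}\alpha_2,\qquad d_6\alpha_1=a_{36}\alpha_3.$$
Each equation reverses a sign, so all three values vanish.

By [1, Lemma 1], $k$-partite consensus with constant $D$ requires $D-A$ to be positive semidefinite with a nonzero kernel vector that is constant on clusters. Thus no constant stubbornness works, for any choice of the magnitudes. By Proposition 8, no schedule achieves (2) with $\theta\equiv1$ and a profile without zero entries. In contrast, for every profile, Theorem 7 gives one schedule that achieves (2) for all the magnitudes at once.

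**Remark 9.** Some information on signs is necessary. Under any schedule, $\Phi_{\Sigma A\Sigma}=\Sigma\Phi_A\Sigma$. If $A$ reaches the profile $z$, then $\Sigma A\Sigma$ reaches the profile $\Sigma z$. Assumption 1 prevents two distinct networks of the family from being related in this way.

## VI. Conclusions

For connected undirected networks that are not balanced, antibalanced or cycles, knowledge of the partition is enough to design a stubbornness schedule that achieves intermittent $k$-partite consensus with any prescribed profile. Homogeneity, close friendship, and knowledge of the edges and weights are all unnecessary.

Two questions remain open. The first is how large the gains must be to reach a given accuracy on $\mathcal K_m$. The second is whether Theorem 6 extends to targets of higher rank, which would allow each cluster to approach its own initial average.

## Appendix

**Lemma 10.** *A flexible graph $G$ has a vertex of degree at least three. It also has a negative cycle $\mathcal C$ and a vertex $q\notin\mathcal C$ such that $G-q$ is connected. The same holds after all signs are reversed.*

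*Proof.* Let $\mathcal C$ be a shortest negative cycle. It has no chord, since a chord would split it into two shorter cycles, one of them negative. As $G$ is not a cycle, $\mathcal C$ misses a vertex. By connectedness some edge leaves $\mathcal C$, and its end on $\mathcal C$ has degree at least three.

Let $q$ be a vertex at maximal distance from $\mathcal C$. Every other vertex has a shortest path to $\mathcal C$ that avoids $q$, so $G-q$ is connected. Finally, reversing all signs preserves flexibility. ∎

The next lemma is a form of the approximation property studied in [16].

**Lemma 11.** *Let $\Omega$ be a compact metric space. Suppose that $\Gamma\subset C(\Omega)$ is closed under multiplication, separates points, and contains $1$ and a strictly negative function. Then the nonnegative linear combinations of elements of $\Gamma$ are dense in $C(\Omega)$.*

*Proof.* Let $\mu\in\Gamma$ be strictly negative, and choose $t>0$ with $0<1+t\mu<1$. The functions $(1+t\mu)^n-1$ are nonnegative combinations of powers of $\mu$, and they tend uniformly to $-1$. The closed convex cone generated by $\Gamma$ is thus closed under multiplication and contains $\pm1$. It is therefore an algebra, and the Stone–Weierstrass theorem applies. ∎
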